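# The Single-Model Attribution Capacity of Wide Final Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-model attribution decides whether one given generator produced a sample. Final-layer inversion bases this decision on the weights of the last layer, although that layer is usually much wider than its output. We ask how many final layers can be attributed from one sample, and whether width helps or hurts. We answer both questions for bounded layers with $n$ outputs, $p$ independent activations, and Gaussian output noise. For ReLU activations, the logarithm of this number is $(1+o(1))\,np\log(n^{3/2}/p)$ when $n\le p\ll n^{3/2}$, and it is $\Theta(n^{5/2})$ at every larger width. Multi-model attribution is limited to $O(n)$. For a general activation whose first nonzero cumulant beyond the variance has order $k$, the exponent $5/2$ becomes $2+1/(k-1)$. The maximal order is reached without watermarks, by independently drawn orthogonal layers and a test that scores the least-norm inversion.

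## 1 Introduction

Generators that differ only in their random seed leave different traces in their samples (Yu et al., 2019). Laszkiewicz et al. (2024) exploit such traces with FLIPAD, which estimates the input of the owner's final layer and passes it to an anomaly detector. Their method often separates a model from a retrained copy. Their theory, however, concerns the uniqueness and accuracy of the estimate, and from that viewpoint width is an obstacle. One of their layers maps $262\,144$ activations to $12\,288$ outputs, so most of the activation is lost.

This suggests a different question. If every user owns a different final layer, *how many users can there be before their tests must fail?* A wider layer has more weights in which users can differ. It also averages more activations into each output, which pushes all outputs towards a Gaussian law. We determine how these two effects balance. Our contributions are the following:

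- We find the attribution capacity of a final layer, with its leading constant, below a critical width $p_*$ that depends on the activation.
- We show that the capacity saturates at order $np_*$, however wide the layer is. The proof rests on a comparison theorem for wide layers and yields their total-variation metric entropy.
- We show that $p_*$ is also the threshold for attributing random seeds. Well below it, an inversion test separates $e^{cnp}$ seeds without knowing any rival. Well above it, no test separates even two.

## 2 Problem Setup

Let $\zeta$ be a non-Gaussian random variable with mean $0$, variance $1$, and finite moments of all orders. Write $\kappa_j$ for its cumulants, and let $k\ge3$ be the smallest order with $\kappa_k\ne0$. Such an order exists because the Gaussian law is determined by its moments. The standardized ReLU of a standard Gaussian has $k=3$, and a random sign has $k=4$.

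A *layer* is a matrix in $\mathcal G_{n,p}=\{G\in\mathbb R^{n\times p}:\|G\|_{\rm op}\le1\}$, with columns $g_1,\dots,g_p$. It generates

$$o=Gz+\sigma w,$$

where $z$ consists of independent copies of $\zeta$, the noise $w\sim\mathcal N(0,I)$ is independent of $z$, and $\sigma>0$ is fixed. We denote the law of $o$ by $P_G$. As in FLIPAD, $o$ is the sample with the invertible output activation undone. All generators have mean zero, so their average outputs reveal nothing.

**Definition 2.1.** Layers $G_1,\dots,G_M$ are *$\eta$-attributable* if there are acceptance regions $A_1,\dots,A_M\subset\mathbb R^n$ with

$$P_{G_i}(A_i)\ge1-\eta\quad\text{and}\quad P_{G_j}(A_i)\le\eta\qquad\text{for all }j\ne i.$$

Fix $\eta\in(0,1/2)$ and let $M(n,p)$ be the largest such $M$. We call $\log M(n,p)$ the *attribution capacity*.

Each owner thus uses one test against all rivals and sees one sample. Multi-model attribution would additionally require disjoint regions. In that case, Fano's inequality and $\mathbb E\|Gz\|^2\le n$ give $(1-\eta)\log M\le\frac n2\log(1+\sigma^{-2})+\log2$.

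Throughout, we set

$$r=\min(n,p),\qquad \rho=\sqrt p\,(r/p)^{k/2},\qquad p_*=n^{k/(k-1)}.$$

Hence $\rho=\sqrt p$ for $p\le n$, and $\rho=(p_*/p)^{(k-1)/2}$ for $p\ge n$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm on vectors, matrices, and tensors. Constants $c,C>0$ may depend on $\zeta$, $\sigma$, and parameters declared fixed, but never on $n$ or $p$. Limits refer to $n\to\infty$.

## 3 Related Work

**Attribution.** Passive methods rely on fingerprints (Marra et al., 2019; Yu et al., 2019) or on inversion (Albright & McCloskey, 2019; Laszkiewicz et al., 2024). Kim et al. (2021) watermark generators by shifting their outputs and raise the capacity of such keys as a packing problem. Li et al. (2026) study information-theoretic limits of watermark attribution. Both works ask for the user to be singled out, which is the multi-model requirement.

**Identification.** Definition 2.1 describes an identification code in the sense of Ahlswede & Dueck (1989), who discovered that verifying a message is much cheaper than decoding it. Steinberg & Merhav (2001) applied this idea to watermarking. These codes may use arbitrary input laws, whereas ours must come from a layer. The closest sharp result concerns generators that differ by a mean shift of norm $O(\sqrt n)$. Their capacity is $(\frac12+o(1))n\log n$ (Colomer et al., 2026; see also Huffmann & Boche, 2026). Our Lemma C.1 adapts the nested-sphere tests of Colomer et al., using ball growing as in Bartal et al. (2005).

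**Other Related Work.** The law $P_G$ is a noisy independent component model. Identifiability and cumulant-based estimation of wide mixing matrices are studied by Wang & Seigal (2024) and Anandkumar et al. (2014). The approximate normality of random projections goes back to Sudakov (1978) and Diaconis & Freedman (1984). Daskalakis & Papadimitriou (2015) cover sums of indicators by matching moments, and our upper bound follows that general plan in high dimension. We know of no earlier determination of the capacity in Definition 2.1, or of the metric entropy of these laws at unbounded width.

## 4 Methodology

We first identify the statistics through which a wide layer remains visible. We then treat random seeds, and finally arbitrary layers.

### 4.1 Cumulants Carry the Fingerprint

Coupling the activations gives

$$\mathrm{TV}(P_G,P_{G'})\le\|G-G'\|/(2\sigma).\tag{1}$$

Attributable layers are at total variation distance at least $1-2\eta$, and $\|G\|\le\sqrt r$. Counting parameters therefore yields

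$$\log M(n,p)\le np\log(C\sqrt r).\tag{2}$$

This bound grows indefinitely with the width. To see what it misses, put $T_j(G)=\sum_i g_i^{\otimes j}$. The $j$th cumulant tensor of $Gz$ is $\kappa_jT_j(G)$.

**Example 4.1 (Gaussian Activations).** If $\zeta$ were Gaussian, $P_G$ would depend only on $T_2(G)=GG^\top$. Every layer could be replaced by a square one, and the capacity would be $O(n^2\log n)$ at all widths.

**Example 4.2 (Spread-Out Columns).** Let $p>n$, and let all columns have length $\sqrt{n/p}$. The diagonal terms of $\|T_k(G)\|^2=\sum_{i,j}\langle g_i,g_j\rangle^k$ add up to $\rho^2$. One sample estimates $T_k(G)$ with bounded variance in every direction (Lemma A.1). Thus $\rho$ plays the role of a signal-to-noise ratio, and it drops to one at $p=p_*$.

### 4.2 Inversion Attributes Random Seeds

For $p>n$, a *random seed* is a uniformly distributed $G$ with $GG^\top=I$. All seeds have the same output covariance. The owner of $G$ computes the least-norm inversion $\hat z=G^\top o$ and accepts if

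$$S_G(o):=\frac1{\kappa_k}\sum_{i=1}^p s_i^k\,\mathrm{He}_k(\hat z_i/s_i)\ \ge\ \frac12\|T_k(G)\|^2.\tag{3}$$

Here $s_i=\sqrt{1+\sigma^2}\,\|g_i\|$, and $\mathrm{He}_k$ is the monic Hermite polynomial for the standard Gaussian weight. For ReLU activations, the score measures the skewness of the inverted activations.

**Theorem 4.3.** *There are constants $c,C$, depending only on $\zeta$ and $\sigma$, such that the following hold.*

*(i) Let $n<p\le p_*$ with $n$ large. There is a set $\mathcal T$ of seeds of probability $1-o(1)$ with this property. With probability at least $1-e^{-cnp}$, a family of $\lfloor e^{cnp}\rfloor$ independent seeds, each conditioned on $\mathcal T$, is $(C/\rho^2)$-attributable by the tests (3).*

*(ii) If $p/p_*\to\infty$, then $\mathbb E\,\mathrm{TV}\big(P_G,\mathcal N(0,(1+\sigma^2)I)\big)\to0$.*

Test (3) uses no information about rivals, as the open-world setting demands. It also needs no accurate recovery. Even without noise, $\hat z$ retains only the fraction $n/p$ of the expected activation energy. The proof is in Appendix B.

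### 4.3 The Capacity of a Final Layer

Our main result allows arbitrary layers and arbitrary tests.

**Theorem 4.4.** *(i) If $p\to\infty$ and $p/p_*\to0$, then*

$$\log M(n,p)=(1+o(1))\,np\log\rho.$$

*(ii) For every fixed $c_0>0$, uniformly over $p\ge c_0p_*$,*

$$\log M(n,p)=\Theta(np_*)=\Theta\big(n^{2+1/(k-1)}\big).$$

For ReLU activations, the theorem reads as follows.

| Width | Single-model capacity | Multi-model capacity |
|---|---|---|
| $1\ll p\le n$ | $\sim\frac12np\log p$ | $O(n)$ |
| $n\le p\ll n^{3/2}$ | $\sim np\log(n^{3/2}/p)$ | $O(n)$ |
| $p\gtrsim n^{3/2}$ | $\Theta(n^{5/2})$ | $O(n)$ |

We note three consequences. First, width keeps helping long after the layer has stopped being injective, but the gain ends at $p_*$. Second, random seeds attain the capacity up to a factor $O(\log\rho)$. At a small constant multiple of $p_*$, they attain the largest order possible at any width, so designing the weights can improve the maximal capacity by only a constant factor. Third, our upper bound uses only pairwise separation. The same formulas therefore hold for the logarithm of the total-variation packing number of $\{P_G\}$ at any fixed scale in $(0,1)$.

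*Proof sketch.* For the lower bound in (i), we fill a small fraction of the rows with the incidence matrix of a graph. This provides an unbiased estimator of all remaining weights, and we prune a packing of those weights to an attributable family (Appendix C). The lower bound in (ii) follows from Theorem 4.3. For the upper bounds, we show that blocks of short columns affect $P_G$ essentially only through finitely many tensors $T_j$, and we count these tensors (Appendix D). ∎

## 5 Conclusion

A single sample can verify far more generators than it can name. For a final layer, the number is governed by the first non-Gaussian cumulant of the activation, and a simple inversion test attains its maximal order.

Our model assumes independent activations and noise added before the output activation. The upper bounds cover all bounded layers within this model, including convolutions. The lower bounds use layers without weight sharing and make no claim about trained networks or about forgers who know the owner's weights. We have not determined the constant in Theorem 4.4(ii).

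## Impact Statement

Definition 2.1 bounds the false-positive rate of each owner separately. In a very large family, a sample will typically also pass the tests of other owners. The guarantees apply to checking a claim specified in advance, and they do not justify searching a registry for someone to blame.

## A Hermite Features and Normal Approximation

We collect two tools, both proved by standard techniques. Define the Hermite tensors

$$H_j(x;\Sigma)=\mathbb E\,(x+\mathrm iy)^{\otimes j},\qquad y\sim\mathcal N(0,\Sigma).$$

The entry of $H_j(x;I)$ at an index tuple is $\prod_i\mathrm{He}_{\alpha_i}(x_i)$, where $\alpha_i$ counts the occurrences of $i$ in the tuple.

**Lemma A.1.** *Let $G\in\mathcal G_{n,p}$, $\Sigma=GG^\top+\sigma^2I$, and $o\sim P_G$. Then $\mathbb EH_k(o;\Sigma)=\kappa_kT_k(G)$, and $\operatorname{Var}\langle V,H_k(o;\Sigma)\rangle\le C\|V\|^2$ for every tensor $V$.*

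*Proof.* Write $o=U\xi$ with $U=[G,\sigma I]$ and $\xi=(z,w)$. Then $H_k(o;\Sigma)=U^{\otimes k}H_k(\xi;I)$. The moments of $\zeta$ below order $k$ are Gaussian. Hence $\mathbb E\,\mathrm{He}_j(\zeta)=0$ for $1\le j<k$, and $\mathbb E\,\mathrm{He}_k(\zeta)=\kappa_k$. This gives the mean.

After centering, each entry of $H_k(\xi;I)$ is a product of centered functions of distinct coordinates. Entries involving different sets of coordinates are therefore uncorrelated. Each set belongs to at most $k^k$ entries, and all entries have bounded variance. By Cauchy–Schwarz, $\operatorname{Var}\langle B,H_k(\xi;I)\rangle\le C\|B\|^2$ for every $B$. Take $B=(U^\top)^{\otimes k}V$ and use $\|U\|_{\rm op}^2\le1+\sigma^2$. ∎

Let $W\sim\mathcal N(0,sI)$ with $s=\sigma^2/2$, independent of everything else. For a measurable set $A$, put $f(x)=\mathbb P(x+W\in A)$. Then $D^jf(x)=s^{-j/2}\,\mathbb E[1_A(x+\sqrt s\,w)H_j(w;I)]$. Since $\mathbb E\langle V,H_j(w;I)\rangle^2\le j!\|V\|^2$, we obtain the dimension-free bound

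$$\|D^jf(x)\|\le\sqrt{j!}\,s^{-j/2}.\tag{4}$$

Interpolating linearly between two covariances and using (4) with $j=2$ gives

$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le C\|\Sigma-\Sigma'\|\qquad\text{for }\Sigma,\Sigma'\succeq sI.\tag{5}$$

**Lemma A.2.** *Fix $K\ge3$ and $\mu>0$. Let $X=\sum_i\xi_ig_i$ be a finite sum with independent centered $\xi_i$ and $\mathbb E|\xi_i|^{K+1}\le\mu$. Let $Y$ be centered Gaussian with the covariance of $X$. Then*

$$\mathrm{TV}(X+W,Y+W)\le C\sum_{j=3}^K\Big\|\sum_i\kappa_j(\xi_i)g_i^{\otimes j}\Big\|+C\sum_i\|g_i\|^{K+1}.$$

*Proof.* We use the cumulant expansion (Lytova & Pastur, 2009, Proposition 3.1). For smooth $h$ with bounded derivatives, it states that

$$\Big|\mathbb E\,\xi h(\xi)-\sum_{j=1}^K\frac{\kappa_j(\xi)}{(j-1)!}\mathbb Eh^{(j-1)}(\xi)\Big|\le C_K\,\mathbb E|\xi|^{K+1}\sup|h^{(K)}|.$$

Take $Y$ independent of $X$, and let $X_t=\sqrt t\,X+\sqrt{1-t}\,Y$. Gaussian integration by parts gives

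$$\frac d{dt}\mathbb Ef(X_t)=\frac1{2\sqrt t}\sum_i\mathbb E\,\xi_i\langle Df(X_t),g_i\rangle-\frac12\sum_i\kappa_2(\xi_i)\,\mathbb E\langle D^2f(X_t),g_i^{\otimes2}\rangle.$$

Expand the $i$th term of the first sum in $\xi_i$. The terms of order two cancel the second sum. By (4), the derivative equals

$$\sum_{j=3}^K\frac{t^{j/2-1}}{2(j-1)!}\Big\langle\mathbb ED^jf(X_t),\sum_i\kappa_j(\xi_i)g_i^{\otimes j}\Big\rangle+O\Big(\sum_i\|g_i\|^{K+1}\Big).$$

Apply (4) again, integrate over $t$, and take the supremum over $A$. ∎

## B Attribution of Random Seeds

This section proves Theorem 4.3. Put $a=\sqrt{n/p}$, so that $\rho^2=pa^{2k}$. A seed consists of the first $n$ rows of a uniform matrix in $SO(p)$. Since $n<p$, its law is invariant under orthogonal maps on either side. Every function $F$ that is $L$-Lipschitz in the Frobenius norm satisfies (Meckes, 2019, Theorem 5.17)

$$\mathbb P\big(F(G)\ge\mathbb EF+t\big)\le e^{-cpt^2/L^2}.\tag{6}$$

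The variable $\|g_1\|^2$ has law $\mathrm{Beta}(n/2,(p-n)/2)$. Given $g_1$, the vector $(\langle g_1,g_i\rangle)_{i\ge2}$ is rotation invariant in $\mathbb R^{p-1}$ and has length at most $\|g_1\|$. For fixed $j$, it follows that

$$\mathbb E\|g_1\|^j\le Ca^j,\qquad\mathbb E|\langle g_1,g_2\rangle|^j\le Ca^jp^{-j/2}=Ca^{2j}n^{-j/2}.\tag{7}$$

**Lemma B.1.** *Let $n<p\le p_*$. For a suitable constant $C_0$, the set $\mathcal T$ of seeds with the following properties has probability $1-o(1)$:*

1. *$\|g_i\|\le2a$ for all $i$;*
2. *$\|G^\top v\|_{\ell_k}\le C_0a\|v\|$ for all $v$;*
3. *$\|T_k(G)\|^2\ge\rho^2/2$.*

*Proof.* By (6) and $\mathbb E\|g_i\|\le a$, property 1 fails with probability at most $pe^{-cn}$.

For a unit vector $v$, the vector $G^\top v$ is uniform on the sphere. Hence $\mathbb E\|G^\top v\|_{\ell_k}\le Cp^{1/k-1/2}\le Ca$, because $p^{1/k}\le\sqrt n$. This norm is a $1$-Lipschitz function of $G$. Property 2 follows from (6) and a union bound over a $1/2$-net of size $5^n$.

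For property 3, Jensen's inequality and $\sum_i\|g_i\|^2=n$ give $\sum_i\|g_i\|^{2k}\ge\rho^2$. The remaining part $Z=\sum_{i\ne j}\langle g_i,g_j\rangle^k$ is nonnegative for even $k$. For odd $k$, invariance under sign changes of columns and (7) give

$$\mathbb EZ^2=2\sum_{i\ne j}\mathbb E\langle g_i,g_j\rangle^{2k}\le C\rho^4n^{-k}.$$

Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.3(i).* Fix $G\in\mathcal T$ and put $\phi(y)=\sum_i\langle g_i,y\rangle^k$. Hölder's inequality and property 2 give $\|\nabla\phi(y)\|\le Ca^{2k-1}$ for $\|y\|\le2a$. Let $\pi$ be the projection onto this ball, and define

$$F(G')=\sum_j\phi(\pi(g_j')).$$

This function has Lipschitz constant at most $C\sqrt p\,a^{2k-1}=C\rho^2/\sqrt n$. For $G'\in\mathcal T$, it equals $\langle T_k(G),T_k(G')\rangle$.

Each column of a random seed $G'$ is rotation invariant. Thus $\mathbb EF=0$ for odd $k$. For even $k\ge4$, we have $\mathbb EF\le Cp^2a^{2k}n^{-k/2}=o(\rho^2)$, since then $p\le n^{4/3}$. By (6),

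$$\mathbb P\big(\langle T_k(G),T_k(G')\rangle>\rho^2/8\ \big|\ G'\in\mathcal T\big)\le2e^{-c'np}.$$

Take $c=c'/4$. By a union bound, with probability at least $1-e^{-cnp}$, all pairs in the family have inner product at most $\rho^2/8$.

Finally, $S_G(o)=\kappa_k^{-1}\langle T_k(G),H_k(o;(1+\sigma^2)I)\rangle$. By Lemma A.1, under any seed $G'$ the score has mean $\langle T_k(G),T_k(G')\rangle$ and variance at most $C\|T_k(G)\|^2$. The mean is $\|T_k(G)\|^2$ for the owner. By property 3, it is at most a quarter of that for each rival. Chebyshev's inequality bounds both errors by $C/\|T_k(G)\|^2\le2C/\rho^2$. ∎

*Proof of Theorem 4.3(ii).* Apply Lemma A.2 to $Gz$ with $K=2k$. For $k\le j\le K$, the diagonal terms of $\mathbb E\|T_j(G)\|^2$ contribute at most $Cpa^{2j}\le C\rho^2\to0$. The other terms have mean zero for odd $j$. For even $j\ge4$, by (7) they contribute at most $Cp^2(n/p^2)^{j/2}\le Cn^2/p^2\to0$.

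The remainder has mean at most $Cpa^{K+1}=Cna^{2k-1}$, which tends to zero because $a^2\le n^{-1/(k-1)}$. Adding the other half of the noise cannot increase total variation. ∎

## C Lower Bounds on the Capacity

For Theorem 4.4(ii), apply Theorem 4.3(i) at width $\lfloor c_1p_*\rfloor$, where the constant $c_1\le\min(c_0,1)$ is so small that $C/\rho^2\le\eta$. Padding with zero columns gives $\log M(n,p)\ge cnp_*$.

The sharp constant in Theorem 4.4(i) requires a designed family. We first show how to prune a packing, and then construct one.

**Lemma C.1.** *Let $\Lambda\ge4$ and $\Delta=64\Lambda/\sqrt\eta$. Suppose that a feature map $\psi$ has means $\theta_1,\dots,\theta_N$ under $N$ generators, and that $\operatorname{Var}\langle v,\psi\rangle\le\|v\|^2$ under each of them. If $\Delta\le\|\theta_i-\theta_j\|<2^J\Delta$ for all $i\ne j$, then there is an $\eta$-attributable subfamily whose size $M$ satisfies*

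$$\log M\ge(1-4/\Lambda)\log N-J\log(32\Lambda^22^J).$$

*Proof.* We prune in rounds $j=0,\dots,J-1$. In round $j$, put $d=2^j\Delta$ and $\ell=\lceil2^{j/2}\Lambda\rceil$.

Choose a surviving point $b$. Let $B_t$ be the set of unprocessed survivors within distance $2dt$ of $b$. Some integer $0\le t<\ell$ satisfies $|B_{t+1}|\le N^{1/\ell}|B_t|$. Declare $B_t$ a cluster with center $b$, discard $B_{t+1}\setminus B_t$, and repeat on the points outside $B_{t+1}$. Different clusters are more than $2d$ apart.

Within each cluster, sort the values $\|\theta-b\|^2$ into $8\ell^2$ intervals of length $d^2/2$, and keep only the most populated interval. The round retains a fraction at least $N^{-1/\ell}/(8\ell^2)$. Multiplying over the rounds gives the claimed size.

Two final survivors with $d\le\|\theta-\theta'\|<2d$ shared a cluster in round $j$. Therefore,

$$\langle\theta-b,\theta-\theta'\rangle=\tfrac12\big(\|\theta-\theta'\|^2+\|\theta-b\|^2-\|\theta'-b\|^2\big)\ge d^2/4.$$

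The vector $v_j=(\theta-b)/(2d\ell)$ has norm at most one. It satisfies $\langle v_j,\theta-\theta'\rangle\ge d/(8\ell)\ge2t_j$, where $t_j=2^{j/2+1}/\sqrt\eta$.

The owner of $\theta$ accepts if $\langle v_j,\theta-\psi(o)\rangle<t_j$ for every $j$. By Chebyshev's inequality, the owner's sample is rejected with probability at most $\sum_jt_j^{-2}\le\eta$. A rival at scale $j$ is accepted with probability at most $t_j^{-2}\le\eta$. ∎

*Proof of the lower bound in Theorem 4.4(i).* Here $\rho\to\infty$. Fix $\gamma\in(0,1/2)$ and $\Lambda\ge4$, and put $m=\lfloor\gamma r\rfloor$.

**The shared rows.** Eventually $p\le r^{3/2}$, so $\lceil p/m\rceil<m/2$. The circulant graph on $m$ vertices with steps $1,\dots,\lceil p/m\rceil$ is then simple. It has at least $p$ edges and degree at most $4p/m$. Keep $p$ edges, and let $A\in\mathbb R^{m\times p}$ be their unsigned incidence matrix multiplied by $\beta=\sqrt{m/(8p)}$. The squared operator norm of an incidence matrix is at most twice the maximal degree, so $\|A\|_{\rm op}\le1$.

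**The free rows.** Choose a subspace of $\ker A$ of dimension $p-m$. The matrices $B\in\mathbb R^{(n-m)\times p}$ with rows in this subspace form a space of dimension $D=(n-m)(p-m)\ge(1-\gamma)^2np$. If $\|B\|_{\rm op}\le1$, then stacking $A$ on $B$ gives a layer $G$, because $GG^\top=\operatorname{diag}(AA^\top,BB^\top)$.

**The features.** Orient each edge $e=\{u,v\}$ arbitrarily. For each row $i$ of the lower block, let $\psi_{ie}(o)$ be the entry of $H_k(o;GG^\top+\sigma^2I)$ at $(u,v,\dots,v,i)$. The covariance is block diagonal and $i$ occurs only once, so this function does not depend on $B$. Only the edge $e$ contains both $u$ and $v$. Lemma A.1 therefore gives

$$\mathbb E\psi=\kappa_k\beta^{k-1}B.$$

After division by a constant, $\psi$ meets the variance condition of Lemma C.1 and has mean $c_2\beta^{k-1}B$ with $c_2>0$.

**The packing.** Put $\delta=\Delta/(c_2\beta^{k-1})$, and take a maximal $\delta$-separated set of $N$ matrices $B$ with $\|B\|_{\rm op}\le1$. To bound $N$, draw a Gaussian element of the $D$-dimensional space with coordinate variance $1/(16\max(n,p))$. Its expected operator norm is at most $1/2$, so it has operator norm at most one with probability at least $1/2$.

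A Euclidean ball of radius $\delta$ has volume at most $(2\pi e\delta^2/D)^{D/2}$. Since $D\ge np/4$, its probability is at most $(64e\delta^2/r)^{D/2}$. Hence $N\ge\frac12(c\sqrt r/\delta)^D$.

For fixed $\gamma$ and $\Lambda$, we have $\sqrt r/\delta=\Theta(\rho)$. The packing has diameter at most $2\sqrt r$, so Lemma C.1 applies with $J=O(\log\rho)$. It yields

$$\log M(n,p)\ge(1-4/\Lambda)(1-\gamma)^2\,np\,(\log\rho-O(1))-O(\log^2\rho).$$

The last term is negligible because $\rho\le\sqrt p$. Let $n\to\infty$, and then let $\gamma\to0$ and $\Lambda\to\infty$. ∎

## D Upper Bounds on the Capacity

Section D.1 shows that layers with short columns and similar tensors generate similar laws. Section D.2 counts the tensors, and Section D.3 reduces arbitrary layers to this case. Fix $K\ge k$ and write $T(G)=(T_k(G),\dots,T_K(G))$.

### D.1 Similar Tensors Give Similar Outputs

Lemma A.2 compares a layer with a Gaussian, but we must compare two layers that may both be far from Gaussian. We do so through an auxiliary activation that cancels the cumulants of either one.

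**Lemma D.1.** *There is a centered variable $\bar\zeta$ with finite moments and $\kappa_j(\bar\zeta)=-\kappa_j$ for $3\le j\le K$.*

*Proof.* Add $Q\cdot1_{[-1,1]}$ to the standard normal density, where $Q$ is a polynomial of degree at most $K$. The moments of orders $0,\dots,K$ change by an invertible linear function of $Q$, and the density stays positive for small $Q$. Thus every cumulant vector sufficiently near $(0,1,0,\dots,0)$ is attained. For large $\nu$, this includes $(0,1,-\kappa_3\nu^{-3/2},\dots,-\kappa_K\nu^{-K/2})$. Multiply the resulting variable by $\sqrt\nu$. ∎

From now on, $\nu$ denotes the variance of $\bar\zeta$.

**Proposition D.2.** *Let $G,G'$ be layers with $n$ rows and arbitrary widths. Suppose that all their columns have length at most $\alpha$, and that their squared operator norms are at most $\sigma^2/(2+2\nu)$. Then*

$$\mathrm{TV}(P_G,P_{G'})\le C\big(\|T_2(G)-T_2(G')\|+\|T(G)-T(G')\|+n\alpha^{K-1}\big).$$

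*Proof.* Let $E$ denote the expression in parentheses. Take independent vectors $X=Gz$, $X'=G'z'$, and $\bar X=G'\bar z$, where $\bar z$ consists of independent copies of $\bar\zeta$. Put

$$\Sigma=\tfrac{\sigma^2}2I+(1+\nu)T_2(G')\preceq\sigma^2I.$$

Both layers satisfy $\sum_i\|g_i\|^{K+1}\le n\alpha^{K-1}$.

The cumulants of $X'+\bar X$ of orders $3,\dots,K$ vanish. By Lemma A.2, $X'+\bar X+W$ is within $CE$ of $\mathcal N(0,\Sigma)$ in total variation. The corresponding cumulants of $X+\bar X$ are $\kappa_j(T_j(G)-T_j(G'))$. By Lemma A.2 and (5), $X+\bar X+W$ is also within $CE$ of $\mathcal N(0,\Sigma)$.

Now group one sum in two ways:

$$X+(X'+\bar X+W)=X'+(X+\bar X+W).$$

Adding an independent vector does not increase total variation. Hence $X+Y$ and $X'+Y$ are within $2CE$ of each other, where $Y\sim\mathcal N(0,\Sigma)$ is independent. Adding independent $\mathcal N(0,\sigma^2I-\Sigma)$ noise proves the claim. ∎

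### D.2 Counting Tensors

Let $\mathcal U_q$ be the set of tuples $\big(\sum_{i=1}^qc_{ij}u_i^{\otimes j}\big)_{j=k}^K$ in which the $u_i\in\mathbb R^n$ are unit vectors, and the numbers $c_i=\max_j|c_{ij}|$ satisfy $c_i\le1$ and $\sum_ic_i^{2/k}\le5n$. Note that $T(\mathcal G_{n,q})\subset\mathcal U_q$.

**Lemma D.3.** *Fix $\delta\in(0,1)$. For $q\le n^2$, the set $\mathcal U_q$ is covered by at most $e^{h(q)}$ balls of radius $2\delta$, where*

$$h(q)=Cnq+\tfrac{k-1}2\,nq\log(1+p_*/q).$$

*Proof.* Round each $c_{ij}$ towards zero to a multiple of $\delta/(Kq)$. This moves the tuple by at most $\delta$ and leaves at most $(3Kq/\delta)^{Kq}=e^{O(nq)}$ coefficient arrays. Fix one array. It suffices to bound the number $N$ of configurations $u=(u_1,\dots,u_q)$ whose tuples $T(u)$ are pairwise more than $\delta$ apart.

We show that such a configuration can be decoded from a noisy copy. Let

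$$y_i=u_i+\delta_ie_i,\qquad\delta_i=(1+C_1c_i\sqrt q)^{-1},$$

with independent $e_i\sim\mathcal N(0,I/n)$. Define $\hat T_j(y)=\sum_ic_{ij}H_j(y_i;\delta_i^2I/n)$.

The tensor $H_j(y_i;\delta_i^2I/n)$ is the conditional mean of $(u_i+\delta_i\omega)^{\otimes j}$ given $e_i$, where $\omega=e_i+\mathrm ie_i'$ and $e_i'$ is an independent copy of $e_i$. The law of $\omega$ is invariant under complex phases, so the mean of this tensor is $u_i^{\otimes j}$. By Jensen's inequality, its mean squared error is at most $\mathbb E((1+\delta_i\|\omega\|)^j-1)^2\le C\delta_i^2$. Independence now gives

$$\mathbb E\|\hat T(y)-T(u)\|^2\le C\sum_ic_i^2\delta_i^2\le C/C_1^2\le\delta^2/16$$

for large $C_1$. By Markov's inequality, $y$ lies with probability at least $1/2$ in

$$\Omega_u=\Big\{y:\ \|\hat T(y)-T(u)\|\le\delta/2,\ \ \sum_i\|y_i-u_i\|^2\le4q\Big\}.$$

The $N$ sets $\Omega_u$ are disjoint. They lie in the ball of radius $3\sqrt q$ in $\mathbb R^{nq}$, whose volume is at most $(18\pi e/n)^{nq/2}$. The density of $y$ is at most $\prod_i(n/(2\pi\delta_i^2))^{n/2}$. Comparing volumes yields

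$$N\le2(9e)^{nq/2}\prod_i\delta_i^{-n}.$$

Finally, $1+x\le(1+x^{2/k})^{k/2}$ and the AM–GM inequality give

$$\prod_i\delta_i^{-1}\le\big(1+Cnq^{1/k-1}\big)^{kq/2}\le\big(C(1+p_*/q)^{(k-1)/2}\big)^q,$$

where we used $nq^{1/k-1}=(p_*/q)^{(k-1)/k}$. ∎

The next lemma is the source of saturation. It uses Maurey's sampling method (Pisier, 1981).

**Lemma D.4.** *Fix $\delta\in(0,1)$. There is $q=\Theta(p_*)$ such that $T(G)$ is within $\delta$ of $\mathcal U_q$ for every layer $G$ with $n$ rows, whatever its width.*

*Proof.* Drop zero columns and put $a_i=\|g_i\|$, so that $a_i\le1$ and $\sum_ia_i^2\le n$. Let $\tau=C_2n^{1/(k-1)}$ with $C_2\ge1$. Keep column $i$ independently with probability $\pi_i=\min(1,\tau a_i^2)$, and divide its contribution to $T(G)$ by $\pi_i$. The result is unbiased, and its mean squared error is at most

$$K\sum_{\pi_i<1}a_i^{2k}/\pi_i\le Kn\tau^{-(k-1)}\le\delta^2/4$$

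for large $C_2$. The expected number of kept columns is at most $\tau n$. By Markov's inequality, some outcome has error at most $\delta$ and at most $4\tau n$ columns.

Its coefficients satisfy $c_i=a_i^k/\pi_i\le\max(a_i^k,\tau^{-k/2})\le1$. Summing over kept columns gives $\sum_ic_i^{2/k}\le n+4n$. Take $q=\lceil4\tau n\rceil$ and pad with zero coefficients. ∎

### D.3 Extending the Bounds to Arbitrary Layers

*Proof of the upper bounds in Theorem 4.4.* Fix $\varepsilon\in(0,1/(4k))$ and put $\alpha=n^{-\varepsilon}$. Choose $K\ge k$ with $\varepsilon(K-1)\ge2$, and an integer $L$ with $6/L\le\sigma^2/(2+2\nu)$.

**Splitting.** A layer $G$ has at most $n^{1+2\varepsilon}$ columns longer than $\alpha$. Collect them in a block $G_0$, padded with zeros to width $\lfloor n^{1+2\varepsilon}\rfloor$. Assign the other columns independently and uniformly to blocks $G_1,\dots,G_L$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $n\times n$ matrices have norm at most $R$, and their expected sum has norm at most $\mu$, then their sum has norm at least $t\ge e\mu$ with probability at most $n(e\mu/t)^{t/R}$. Apply it to each $G_lG_l^\top$ with $R=\alpha^2$, $\mu=1/L$, and $t=6/L$. For large $n$, some assignment satisfies $\|G_l\|_{\rm op}^2\le6/L$ for all $l\ge1$. Fix such an assignment for every $G$.

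**Labeling.** For a small fixed $\delta$, label $G$ by points of fixed nets that approximate $G_0$, each $T_2(G_l)$, and each $T(G_l)$, for $l\ge1$, within $3\delta$.

The law $P_G$ is that of $\sum_lG_lz_l+\sigma w$ with independent summands. If $G$ and $G'$ have the same label, we can replace one block at a time. By (1) and Proposition D.2,

$$\mathrm{TV}(P_G,P_{G'})\le\sum_{l=0}^L\mathrm{TV}(P_{G_l},P_{G_l'})\le C(\delta+1/n),$$

where $C$ does not depend on $\delta$. For small $\delta$ and large $n$, this is less than $1-2\eta$. Hence $M(n,p)$ is at most the number of labels.

**Counting at arbitrary width.** The matrices $G_0$ and $T_2(G_l)$ have Frobenius norm at most $\sqrt n$. Their nets contribute $O(n^{2+2\varepsilon}\log n)$ to the logarithm of the number of labels. By Lemmas D.3 and D.4, each $T(G_l)$ contributes $O(np_*)$, regardless of its width. Since $2\varepsilon<1/(k-1)$, we obtain $\log M(n,p)\le Cnp_*$ for all $p$. This proves (ii).

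**Counting below the critical width.** Let $n\le p\le p_*$. Add the widths $p_1,\dots,p_L$ to the label, and apply Lemma D.3 directly with $q=p_l$. The function $h$ is concave and increasing, so

$$\sum_lh(p_l)\le L\,h(p/L)\le np\,(\log\rho+C).$$

Consequently,

$$\log M(n,p)\le np\,(\log\rho+C)+Cn^{2+2\varepsilon}\log n.$$

Suppose now that $\rho\to\infty$. For $p\ge n^{1+3\varepsilon}$, the last bound is $(1+o(1))np\log\rho$. For $p\le n$, the same follows from (2). For $n<p<n^{1+3\varepsilon}$, we have $\log\rho\ge(1-3(k-1)\varepsilon)\log\sqrt n$, and we use (2) again. Together, the three ranges give

$$\limsup\frac{\log M(n,p)}{np\log\rho}\le\frac1{1-3(k-1)\varepsilon}.$$

Letting $\varepsilon\to0$ proves (i). ∎
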